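\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\def\0{\mathsf{0}}
\def\1{\mathsf{1}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\RM{\mathrm{RM}}
\def\ii{\mathrm{i}}
\def\Krun{K_{\mathrm{run}}}
\newcommand{\nm}[1]{\langle #1\rangle}

\begin{document}
\title{Trace Complexity of First-Order Reed-Muller Codes at High Deletion Rates and the Limits of Run Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, to within a factor polynomial in the blocklength $n$, the number of traces needed to reconstruct a worst-case first-order Reed-Muller codeword when each bit is retained with a known probability $p\ge(\log n)^3/n$. It is the smaller of $2^{2\log^2(1/p)}$ and $2^{\frac14\log^2(n/(p\log n))}$. The first quantity is attained by the run-counting algorithm of Rathore and Kashyap, and no statistic of run lengths improves on it by more than a polynomial factor. Hence, in this range, their algorithm is optimal up to polynomial factors exactly when $p=\Omega\bigl((\log n/n)^{1/(2\sqrt2-1)}\bigr)$. For codes of fixed order $r\ge2$ and $p\ge n^{-4^{-r-2}}$, we prove a lower bound of $2^{2^r\log^2(1/p)}/\mathrm{poly}(n)$ traces.
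\end{abstract}

\section{Introduction}
A trace of a binary sequence $x$ is what remains after each bit of $x$ has been deleted independently with probability $q$. Trace reconstruction, posed in this form by Batu et al.\ \cite{BKKM04}, asks how many independent traces are needed to recover $x$. This number, the trace complexity, depends on the length $n$, on the retention probability $p=1-q$, and on the set from which $x$ is known to come.

For unrestricted $x$ and fixed $p$, the upper bound $\exp(\widetilde O(\sqrt n))$ of Holenstein et al.\ \cite{HMPW08} was lowered to $\exp(O(n^{1/3}))$ by De et al.\ \cite{DOS17} and by Nazarov and Peres \cite{NP17}. Burudgunte et al.\ \cite{BVW26} recently obtained $\exp(p^{-7/3}\,\mathrm{polylog}\,n)$ for every $p$, and a preprint of OpenAI \cite{OAIup} gives $\exp(p^{-1}\,\mathrm{polylog}\,n)$. In the other direction, the polynomial lower bounds of Holden and Lyons \cite{HL20} and Chase \cite{Chase21} have been raised to $n^{\Omega(\log\log n)}$ \cite{OAIlow}.

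Rathore and Kashyap \cite{RK25} studied the first-order Reed-Muller code $\RM(m,1)$, of length $n=2^m$. For $q=\frac12$, they showed that the average number of runs in $\widetilde O(n^2)$ traces identifies a codeword up to complementation, and that the first bits of the traces settle the rest. With higher-order codes in view, they suggested refining the run statistic or combining it with others. We ask how far their result extends as $q$ approaches $1$, and how much any other statistic can gain. The general results above leave this open: the upper bounds of \cite{BVW26,OAIup} are exponential in a power of $1/p$, and the lower bounds are not proved for codewords.

Our hard codewords are built from Thue-Morse words, which are known to share their counts of short subsequences with their complements \cite{MMSSS91}. Their trace laws obey a commutator recursion of the kind found in concatenated dynamical decoupling \cite{KL05,HKVB11}. We use fully deleted blocks to hide positions, as in \cite{HL20}. A random offset then nearly erases the first-order effect of a Thue-Morse pattern, so that the distance between two laws is roughly squared. This mechanism is central to \cite{OAIlow} and has antecedents in \cite{HMPW08,DS03}. To reach the exact exponent, we show that the offset also acts on the levels of the pattern shorter than $1/p$, by comparing their trace laws with fractional powers of a single law.

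There are three contributions. Theorem~\ref{thm:gap} (Section~\ref{sec:gap}) gives the smallest gap between the expected run counts of codewords with the same first bit, exactly and for every $q$. The main one is Theorem~\ref{thm:main} (Section~\ref{sec:main}). For $p\ge m^3/n$, it determines the trace complexity of $\RM(m,1)$ up to a factor $\mathrm{poly}(n)$, both for arbitrary algorithms and for those that see only run lengths. For example, if $p=n^{-\gamma}$ with $\gamma\in(0,1)$ fixed, the trace complexity is\footnote{Logarithms are to base $2$.}
$$
n^{\left(\min\{2\gamma^2,\ (1+\gamma)^2/4\}+o(1)\right)\log n},
$$
and run statistics achieve the constant $2\gamma^2$ and no better. Finally, Theorem~\ref{thm:high} (Section~\ref{sec:high}) shows that for fixed order $r\ge2$ and $\gamma\le4^{-r-2}$, the constant is at least $2^r\gamma^2$. Our lower bounds concern $p\to0$; they do not determine the polynomial exponent at a fixed $q$.

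\section{Notation and Preliminaries}\label{sec:prelims}
We write concatenation of binary words as juxtaposition, $w^M$ for $M$ copies of $w$, $|w|$ for the length of $w$, and $\overline w$ for its complement. The law of a trace of $w$ is $\mu_w$, and $R_w$ is the number of runs in that trace. The empty trace has no runs. Throughout, $n=2^m$ and
$$
\kappa=\log\frac1p,\qquad \lambda=\frac12\log\frac{n}{pm},\qquad b=\lceil\lambda\rceil .
$$
Constants in $O(\cdot)$ are absolute unless subscripted, so $2^{O(m)}$ is a polynomial in $n$ that does not depend on $p$. We mostly work in the range
\begin{equation}
m\ge10,\qquad m^3/n\le p<1, \label{eq:range}
\end{equation}
in which $0<\kappa<\lambda\le b\le m-2$. We will use the elementary estimate
\begin{equation}
\prod_{j=0}^{m-1}\min\{1,2^{j-t}\}\ \ge\ 2^{-t^2/2-t}\qquad(t\ge0). \label{eq:prod}
\end{equation}

\subsection{Reed-Muller Codes and Thue-Morse Words}
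The code $\RM(m,r)$ consists of the truth tables, in lexicographic order, of the polynomials of degree at most $r$ in $m$ variables over $\mathbb F_2$. A codeword $x\in\RM(m,1)$ grows from its first bit in $m$ steps. At step $j=0,\ldots,m-1$, the current prefix $w$ becomes $ww$ or $w\overline w$, and we set $c_j=1$ or $c_j=-1$ accordingly. Thus
\begin{equation}
F_x(\zeta):=\sum_{i=1}^n(-1)^{x_i}\zeta^{i-1}=(-1)^{x_1}\prod_{j=0}^{m-1}\bigl(1+c_j\zeta^{2^j}\bigr). \label{eq:F}
\end{equation}
The reversal of such a codeword is $x$ or $\overline x$. The Thue-Morse words are defined by $u_0=\0$, $v_0=\1$, $u_{i+1}=u_iv_i$ and $v_{i+1}=v_iu_i$. Both $u_i$ and $v_i=\overline{u_i}$ lie in $\RM(i,1)$.

Let $K_r$ be the least number of traces from which some algorithm, knowing $m$ and $p$, recovers each $x\in\RM(m,r)$ with probability at least $\frac23$. Define $\Krun$ in the same way for $\RM(m,1)$, except that the algorithm sees only the ordered list of run lengths of each trace, and need only output the pair $\{x,\overline x\}$. A plurality vote raises the success probability to $1-1/\mathrm{poly}(n)$ at the cost of a factor $O(m)$.

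\subsection{Hellinger Distance}
For non-negative summable functions $\mu,\mu'$ on words, set $H(\mu,\mu')^2=\sum_w\bigl(\sqrt{\mu(w)}-\sqrt{\mu'(w)}\bigr)^2$. Then $H$ is a metric. On probability laws, $H$ bounds the total variation distance, and $H^2$ is subadditive over independent samples. So a test that tells $\mu$ from $\mu'$ using $K$ samples, with error probability at most $\frac13$ under each, has
\begin{equation}
K\ \ge\ \frac{1}{9H(\mu,\mu')^2}. \label{eq:test}
\end{equation}

\subsection{The Efron-Stein Inequality}
If $X$ is a function of $n$ independent variables, and $X^{(i)}$ is obtained by resampling the $i$-th of them, then $\mathrm{Var}(X)\le\frac12\sum_i\E[(X-X^{(i)})^2]$; see \cite[Ch.~3]{BLM13}.

\section{Gaps Between Expected Numbers of Runs}\label{sec:gap}
Proposition~1 of \cite{RK25} says that, for $q=\frac12$ and $m\ge4$, distinct codewords with the same first bit have expected run counts at least $0.028$ apart. We need the size of this gap for all $q$.

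\begin{theorem}\label{thm:gap}
Let $m\ge1$ and $q\in(0,1)$. For each $i\in\{1,\ldots,n\}$, exactly one pair $\{x,\overline x\}\subset\RM(m,1)$ has $i$ runs. The value $\E[R_x]$ is strictly increasing in $i$, and its smallest increment is
$$
\Delta=p^2\prod_{j=0}^{m-2}\bigl(1-q^{2^j}\bigr)^2 .
$$
\end{theorem}

\begin{proof}
By \cite[Theorem~1]{RK25}, $\E[R_x]=pn-p^2\sum_{i<i':\,x_i=x_{i'}}q^{i'-i-1}$. Up to a term depending only on $n$ and $q$, this equals $\frac{p^2}{2}W_x$, where
$$
W_x=-\sum_{i<i'}(-1)^{x_i+x_{i'}}q^{i'-i-1}.
$$
Put $s_j=1$ if $x_{2^j}\ne x_{2^j+1}$ and $s_j=-1$ otherwise, with $s_{-1}=-1$. Step $j$ of the construction of $x$ doubles the number of changes of symbol and adds $(1+s_j)/2$. Hence $s_0,\ldots,s_{m-1}$ encode the binary digits of the number of changes in $x$, most significant first. Also $(-1)^{x_1+x_{2^j}}=-s_{j-1}$, so $c_j=s_{j-1}s_j$. This proves the first assertion.

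Let $G_j=\prod_{i<j}(1+c_iq^{2^i})$. By \eqref{eq:F} and the reversal symmetry, the pairs with $i\le2^j<i'\le2^{j+1}$ contribute $s_jG_j^2$ to $W_x$. Step $j$ therefore doubles $W$ and adds $s_jG_j^2$, which gives
$$
W_x=\sum_{j=0}^{m-1}2^{m-1-j}s_jG_j^2 .
$$
Suppose $y$ has one more run than $x$. Their sign sequences agree before some index $j$, and continue as $(-1,1,\ldots,1)$ for $x$ and $(1,-1,\ldots,-1)$ for $y$. If $j=m-1$, the increment is $p^2G_{m-1}^2\ge\Delta$, with equality when $c_0=\cdots=c_{m-2}=-1$.

Otherwise, let $k=m-1-j\ge1$ and $t=q^{2^j}$. The two codewords have opposite values of $c_j$, and both have $c_{j+1}=-1$ and $c_i=1$ for $i>j+1$. So $G_{j+1}=(1\pm t)G_j$, and $G_{j+l}=(1\pm t)G_j(1-t^{2^l})/(1+t^2)$ for $l\ge2$. It follows that
$$
\E[R_y]-\E[R_x]=\frac{p^2G_j^2}{1+t^2}\Bigl(2^{k-1}(1-t^4)-\sum_{l=2}^k2^{k-l}\bigl(1-t^{2^l}\bigr)^2\Bigr)=p^2G_j^2\,\frac{1-q^n}{1+t^2},
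$$
where the sum telescopes by $2(1-a)-(1-a)^2=1-a^2$. As $q^n\le t^4$, the last fraction is at least $1-t^2\ge(1-t)^2$. The increment is thus at least $\Delta$.
\end{proof}

For $q=\frac12$ and $m=4$ we get $\Delta=2025/65536$, in agreement with Table~I of \cite{RK25}, and $\Delta$ decreases to $0.03065\ldots$ as $m$ grows. Up to an affine change, $W_x$ is the Walsh power spectrum of a first-order Markov source, and the identity above may be known in that setting.

\section{Trace Complexity of $\RM(m,1)$}\label{sec:main}
Our main result is the following.

\begin{theorem}\label{thm:main}
Uniformly in the range \eqref{eq:range},
$$
\log\Krun=2\kappa^2+O(m)\qquad\text{and}\qquad\log K_1=\min\{2\kappa^2,\lambda^2\}+O(m).
$$
The upper bound on $\Krun$ is attained by using only the average number of runs.
\end{theorem}

Since $\lambda=\Theta(m)$, polynomially many traces suffice if and only if $p\ge2^{-O(\sqrt{\log n})}$. Next, let $\gamma_*=1/(2\sqrt2-1)=0.5469\ldots$. We have
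$$
2\kappa^2-\lambda^2=\frac{\sqrt2\kappa+\lambda}{2\gamma_*}\Bigl(\kappa-\gamma_*\log\frac nm\Bigr),
$$
and the first factor is $\Theta(m)$. So, in the range \eqref{eq:range}, counting runs is within a polynomial factor of the best algorithm if and only if $p=\Omega((m/n)^{\gamma_*})$.

The proof rests on two propositions. The first supplies one pair of codewords that gives both lower bounds.

\begin{proposition}\label{prop:hard}
Assume \eqref{eq:range}, and let $M=2^{m-b-2}$. The codewords $x=u_b^{4M}$ and $y=u_b^Mv_b^{2M}u_b^M$ of $\RM(m,1)$ satisfy
\begin{align}
H\bigl(\tfrac12(\mu_x+\mu_{\overline x}),\tfrac12(\mu_y+\mu_{\overline y})\bigr)&\le2^{-\kappa^2+O(m)}, \label{eq:hard1}\\
H(\mu_x,\mu_y)&\le2^{O(m)}\bigl(2^{-\kappa^2}+2^{-\lambda^2/2}\bigr). \label{eq:hard2}
\end{align}
\end{proposition}

The second yields the algorithm that overtakes run counting when $p$ is small.

\begin{proposition}\label{prop:sep}
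Assume \eqref{eq:range}. For any distinct $x,y\in\RM(m,1)$, there is a $\zeta\in\mathbb C$ with $|\zeta|^2\le1+6m/(np)$ and
$$
|F_x(q+p\zeta)-F_y(q+p\zeta)|\ \ge\ 2^{-\lambda^2/2-O(m)} .
$$
\end{proposition}

Proposition~\ref{prop:hard} is proved in Section~\ref{sec:hard}, and Proposition~\ref{prop:sep} in Appendix~\ref{app:sep}. We begin by deducing the theorem from them.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{claim}\label{claim:run}
For all $m\ge1$ and $q\in(0,1)$, both $\Krun$ and $K_1$ are $O(n/\Delta^2)$. This is $O_q(n)$ for fixed $q$, and at most $2^{2\kappa^2+O(m)}$ in the range \eqref{eq:range}.
\end{claim}
\begin{proof}
We use the algorithm of \cite{RK25}. Changing the fate of one bit changes $R_x$ by at most $2$, so the Efron-Stein inequality gives $\mathrm{Var}(R_x)\le4npq$. By Chebyshev's inequality, the average run count of $O(n/\Delta^2)$ traces differs from $\E[R_x]$ by less than $\Delta/2$ with probability at least $\frac56$. By Theorem~\ref{thm:gap}, this identifies $\{x,\overline x\}$.

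Give a trace the score $1$ if it starts with $\0$, the score $-1$ if it starts with $\1$, and the score $0$ if it is empty. The mean score is $pF_x(q)$. By \eqref{eq:F}, it has sign $(-1)^{x_1}$ and magnitude at least $p\sqrt\Delta\ge\Delta$. So $O(1/\Delta^2)$ traces determine $x_1$ with probability at least $\frac56$.

For fixed $q$, the product defining $\Delta$ has a positive limit. In general $1-q^{2^j}\ge\frac12\min\{1,2^{j-\kappa}\}$, so \eqref{eq:prod} gives $\Delta\ge2^{-\kappa^2-O(m)}$ in the range \eqref{eq:range}.
\end{proof}

\begin{claim}\label{claim:mean}
In the range \eqref{eq:range}, $K_1\le2^{\lambda^2+O(m)}$.
\end{claim}
\begin{proof}
We use the statistic of \cite{DOS17,NP17}. For each pair $\{x,y\}$ of codewords, take $\zeta$ from Proposition~\ref{prop:sep}, and assign to a trace $T$ the value $Y=\sum_{j\le|T|}(-1)^{T_j}\zeta^{j-1}$. The number of bits retained before position $i$ is binomial, so the mean of $Y$ under $\mu_x$ is $pF_x(q+p\zeta)$. Moreover,
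$$
\E|Y|^2\le n^2\,\E\Bigl[\bigl(1+\tfrac{6m}{np}\bigr)^{|T|}\Bigr]=n^2\bigl(1+\tfrac{6m}{n}\bigr)^n=2^{O(m)}.
$$
Average $Y$ over $K$ traces, and award the comparison to whichever of $x,y$ has the nearer mean. Since $p\ge1/n$, Chebyshev's inequality shows that the true codeword loses a given comparison with probability at most $2^{\lambda^2+O(m)}/K$. For a suitable $K=2^{\lambda^2+O(m)}$, it wins all $2n-1$ of its comparisons with probability at least $\frac23$. We output the codeword that does so.
\end{proof}

The claims give the upper bounds. The lower bound on $K_1$ follows from \eqref{eq:test} and \eqref{eq:hard2}. For $\Krun$, note that the run lengths of a trace have the same law under $\mu_x$ as under $\frac12(\mu_x+\mu_{\overline x})$, and likewise for $y$. As $y\notin\{x,\overline x\}$ in Proposition~\ref{prop:hard}, a run-length algorithm tells the two mixtures in \eqref{eq:hard1} apart. Applying \eqref{eq:test} finishes the proof of Theorem~\ref{thm:main}.

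\subsection{Proof of Proposition~\ref{prop:hard}}\label{sec:hard}
Since $H\le\sqrt2$ on probability laws, we may assume that $\kappa^2\ge100m$. Then $m\ge\kappa\ge100$.

Let $\cA$ be the Banach algebra of real functions $\sigma$ on finite binary words, with norm and product
$$
\|\sigma\|=\sum_w9^{|w|}|\sigma(w)|<\infty,\qquad(\sigma\tau)(w)=\sum_{w=w'w''}\sigma(w')\tau(w'').
$$
Write $\delta_w$ for the point mass at $w$; the unit $1$ is the point mass at the empty word. Independence of deletions means that $\mu_w=\prod_i(q+p\delta_{w_i})$, and hence $\mu_{ww'}=\mu_w\mu_{w'}$. For $Z\in\cA$, let $D_Z\sigma=\sigma Z-Z\sigma$. This operator commutes with left and right multiplication by $Z$, and
\begin{equation}
D_{Z^t}\,\sigma=\sum_{l=0}^{t-1}Z^l(D_Z\sigma)Z^{t-1-l}\qquad(t=1,2,\ldots). \label{eq:leibniz}
\end{equation}

We cut words into pieces of length about $1/p$. Set
$$
h=\lfloor\kappa\rfloor-10,\qquad N=2^{m-h},\qquad z=\tfrac12(\mu_{u_h}+\mu_{v_h}),\qquad d=\tfrac12(\mu_{u_h}-\mu_{v_h}),\qquad D=D_z .
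$$
Thus $2^{-11}<2^hp\le2^{-10}$. A \emph{$t$-block word} is a concatenation of $t$ words, each equal to $u_h$ or $v_h$. Its trace law is a product of $t$ factors $z\pm d$. For $0\le i\le h$, let $\varepsilon_i=\prod_{l=0}^{i-1}2^{l-h}$, and put
\begin{equation}
\varepsilon=\varepsilon_h=2^{-h(h+1)/2}\le2^{-\kappa^2/2+11m}\le n^{-3}. \label{eq:eps}
\end{equation}

We need three lemmas, which are proved in the next section. The first measures the size of an element against the background $z^t$. Its condition (N3) says that each application of $D$ gains a small factor when there is enough background on both sides.

\begin{lemma}\label{lem:norm}
There are seminorms $\nm{\cdot}_t$ on $\cA$, for $t=0,1,2,\ldots$, satisfying the following conditions.
\begin{itemize}
\item[] \emph{(N1)} $\nm{\sigma\tau}_{t+t'}\le\nm\sigma_t\nm\tau_{t'}$ and $\nm\sigma_{t'}\le2^{|t-t'|}\nm\sigma_t$.
\item[] \emph{(N2)} $\nm{z^t}_t\le1$ and $\nm\sigma_0\le\|\sigma\|$.
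\item[] \emph{(N3)} For integers $L\ge1$, $j\ge0$ and $A,B\ge jL$, we have $\nm{z^A(D^j\sigma)z^B}_{A+B+j+t}\le(2/\sqrt L)^j\nm\sigma_t$.
\item[] \emph{(N4)} If $\mu,\mu'$ are averages of trace laws of $N$-block words, then $H(\mu,\mu')\le\nm{\mu-\mu'}_N+3\cdot2^{-m^3/8}$.
\end{itemize}
\end{lemma}

The next two lemmas extract powers of $D$, from inside a block and from the arrangement of the blocks respectively.

\begin{lemma}\label{lem:inside}
We have $\|d\|\le\varepsilon$. Moreover, $d=\sum_{i=0}^hD^{h-i}\tau_i$ for some $\tau_i\in\cA$ with
$$
\|\tau_i\|\le2^{O(m)}\,\varepsilon_i^3\prod_{l=i}^{h-1}2^{l-h}.
$$
\end{lemma}

\begin{lemma}\label{lem:outside}
Let $Z,E\in\cA$, $k\ge0$, $M\ge1$ and $J=2^{k+2}M$. Substitute $Z+E$ for $\0$ and $Z-E$ for $\1$ in $u_k^{4M}$ and in $u_k^Mv_k^{2M}u_k^M$, and subtract the second product from the first. The part of the result that is linear in $E$ is a sum of $4M\cdot2^{k(k-1)/2}$ terms $Z^A(D_Z^kE)Z^B$, each with $A,B\ge J/4$ and $A+B+k+1=J$.
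\end{lemma}

By (N1), (N2) and Lemma~\ref{lem:inside}, $\nm d_1\le2\varepsilon$. For a $t$-block word $w$ with $t\le N$, let $\Lambda_w$ be the sum of the terms in the expansion of $\mu_w$ that contain exactly one factor $d$. Then
\begin{align}
\nm{\mu_w-z^t}_t&\le(1+2\varepsilon)^t-1\le4n\varepsilon, \label{eq:first}\\
\nm{\mu_w-z^t-\Lambda_w}_t&\le(1+2\varepsilon)^t-1-2t\varepsilon\le4n^2\varepsilon^2. \label{eq:second}
\end{align}
The words $x,y,\overline x,\overline y$ are $N$-block words, and $\Lambda_{\overline w}=-\Lambda_w$. So both mixtures in \eqref{eq:hard1} lie within $4n^2\varepsilon^2$ of $z^N$ in the seminorm $\nm\cdot_N$. As $m^3/8\ge\kappa^2$, condition (N4) and \eqref{eq:eps} give \eqref{eq:hard1}.

For \eqref{eq:hard2}, it remains to bound $\Lambda_x-\Lambda_y$. Apply Lemma~\ref{lem:outside} with $Z=z$, $E=d$ and $k=b-h$, so that $J=N$. It expresses $\Lambda_x-\Lambda_y$ as a sum of at most $n\prod_{l=h}^{b-1}2^{l-h}$ terms
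$$
z^A(D^{b-h}d)z^B=\sum_{i=0}^hz^A(D^{b-i}\tau_i)z^B,\qquad A,B\ge N/4 .
$$
Take $L=\lfloor N/(4m)\rfloor$. Since $N\ge np\ge m^3$,
$$
L\ge\frac{N}{8m}=2^{2\lambda-h-3}p\ge2^{2(b-h)-16}.
$$
The index $A+B+b-i=N-1+h-i$ differs from $N$ by at most $m$. Hence (N1)--(N3) give
$$
\nm{z^A(D^{b-i}\tau_i)z^B}_N\le2^m\,2^{(h-b+9)(b-i)}\|\tau_i\| .
$$
Inserting the bound on $\|\tau_i\|$ and the number of terms, we obtain
$$
\nm{\Lambda_x-\Lambda_y}_N\le2^{O(m)}\sum_{i=0}^hP_i,\qquad\text{where}\quad P_i=\varepsilon_i^3\prod_{l=i}^{b-1}2^{l-b}.
$$
The ratio $P_{i+1}/P_i=2^{2i-3h+b}$ increases with $i$, so the largest $P_i$ is $P_0$ or $P_h$. Now $P_0=2^{-b(b+1)/2}\le2^{-\lambda^2/2}$ and $P_h\le\varepsilon^3$. Together with \eqref{eq:second}, this yields $\nm{\mu_x-\mu_y}_N\le2^{O(m)}(\varepsilon^2+2^{-\lambda^2/2})$. Condition (N4) gives \eqref{eq:hard2}, and Proposition~\ref{prop:hard} is proved.

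\section{Proofs of Lemmas~\ref{lem:norm}--\ref{lem:outside}}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Write $z=(1-\theta)+\theta\nu$, where $\theta=1-q^{2^h}$ and $\nu$ is a probability law on non-empty words. Then $2^{h-1}p\le\theta\le2^hp\le2^{-10}$. The elements $z$ and $\nu$ commute, and
$$
z^t=\sum_j\beta_t(j)\nu^j,\qquad\beta_t(j)=\binom tj\theta^j(1-\theta)^{t-j}.
$$
Each symbol occurs $2^{h-1}$ times in a block, so $\nu(\0)=\nu(\1)=2^{h-1}pq^{2^h-1}/\theta\ge\frac13$.

For $\mu\ge0$, let $\chi(\sigma\mid\mu)=\bigl(\sum_w\sigma(w)^2/\mu(w)\bigr)^{1/2}\in[0,\infty]$, with $0/0=0$. The Cauchy-Schwarz inequality, applied to the sum over $w=w'w''$, gives
\begin{equation}
\chi(\sigma\sigma'\mid\mu\mu')\le\chi(\sigma\mid\mu)\,\chi(\sigma'\mid\mu'). \label{eq:chi}
\end{equation}
Define
$$
\nm\sigma_t=\inf\sum_i2^{|t_i-t|}\,3^{l_i}\,\chi\bigl(\sigma_i\mid z^{t_i}\nu^{l_i}\bigr),
$$
the infimum being over countable decompositions $\sigma=\sum_i\sigma_i$ and integers $t_i,l_i\ge0$. This quantity is homogeneous and countably subadditive. A decomposition of finite cost converges absolutely in $\ell^1$, because $\sum_w|\sigma_i(w)|\le\chi(\sigma_i\mid\mu)$ for every probability law $\mu$.

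\emph{Conditions (N1) and (N2).} Multiplying two decompositions and using \eqref{eq:chi} proves the first part of (N1). The second part, and $\nm{z^t}_t\le1$, are immediate from the definition. Next, $\nm{\delta_\0}_0\le3\chi(\delta_\0\mid\nu)\le9$, and likewise for $\delta_\1$. Hence $\nm{\delta_w}_0\le9^{|w|}$, and summing over $w$ gives $\nm\sigma_0\le\|\sigma\|$.

\emph{Condition (N3).} For $t\ge1$, we have $z^{t-1}(z-1)=\sum_j\beta_t(j)f(j)\nu^j$ with $f(j)=\frac{j-t\theta}{t(1-\theta)}$. By the Cauchy-Schwarz inequality,
$$
\chi\bigl(z^{t-1}(z-1)\mid z^t\bigr)^2\le\sum_j\beta_t(j)f(j)^2=\frac{\theta}{t(1-\theta)}\le\frac1t .
$$
Thus $\nm{z^L(z-1)}_{L+1}\le1/\sqrt L$. The identity
$$
z^L(D\sigma)z^L=z^L\cdot\sigma\cdot z^L(z-1)-z^L(z-1)\cdot\sigma\cdot z^L
$$
now gives $\nm{z^L(D\sigma)z^L}_{2L+1+t}\le(2/\sqrt L)\nm\sigma_t$. Apply this $j$ times, and use (N1) and (N2) for the remaining powers of $z$.

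\emph{Condition (N4).} Let
$$
\xi=(1+\theta)^N\sum_{j>2\theta N}2^{-j}\nu^j,\qquad\Pi=z^N+\xi .
$$
Since $\theta N\ge np/2\ge m^3/2$, the total mass of $\xi$ is at most $2(e/4)^{\theta N}\le2\cdot2^{-m^3/4}$. We claim that, pointwise,
\begin{equation}
z^t\nu^l\le2^{|t-N|}\,3^l\,\Pi\qquad(t,l\ge0). \label{eq:dom}
\end{equation}
The coefficient of $\nu^j$ on the left is $\beta_t(j-l)$. For $j>2\theta N$, use $\beta_t(j-l)\le2^{l-j}(1+\theta)^t$, which holds because $\sum_i2^i\beta_t(i)=(1+\theta)^t$. For the remaining coefficients, let $0\le i\le2\theta N$. If $t<N$, then $\beta_t(i)\le(1-\theta)^{t-N}\beta_N(i)$. If $t\ge N$, then $\beta_{t+1}(i)/\beta_t(i)\le\frac{t+1}{t+1-i}\le2$. So $\beta_t(i)\le2^{|t-N|}\beta_N(i)$ in both cases. Finally,
$$
\frac{\beta_N(i-1)}{\beta_N(i)}=\frac{i(1-\theta)}{(N-i+1)\theta}\le\frac{2}{1-2\theta}\le3 .
$$
Hence $\beta_t(j-l)\le2^{|t-N|}3^l\beta_N(j)$ for $j\le2\theta N$, which proves \eqref{eq:dom}.

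We draw two consequences. First, $\chi(\sigma\mid\Pi)\le\nm\sigma_N$ for all $\sigma$, by the triangle inequality. Second, since $\delta_w\le3^{|w|}\nu^{|w|}$, a product of $s$ factors $d$ and $N-s$ factors $z$, in any order, is bounded in absolute value by $2^s\|d\|^s\Pi$. We have $\|d\|\le\varepsilon$ by Lemma~\ref{lem:inside}, whose proof does not use the present lemma. Therefore
$$
|\mu-z^N|\le\bigl((1+2\varepsilon)^N-1\bigr)\Pi\le\Pi/2 .
$$
So $\mu+\xi\ge\Pi/2$, and the same holds for $\mu'$. It follows that
$$
H(\mu+\xi,\mu'+\xi)\le\chi(\mu-\mu'\mid\Pi)\le\nm{\mu-\mu'}_N .
$$
Both $H(\mu,\mu+\xi)^2$ and $H(\mu',\mu'+\xi)^2$ are at most the mass of $\xi$. The triangle inequality gives (N4).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inside}]
For $0\le i\le h$, put $z_i=\frac12(\mu_{u_i}+\mu_{v_i})$ and $d_i=\frac12(\mu_{u_i}-\mu_{v_i})$. Expanding $(z_i\pm d_i)(z_i\mp d_i)$ gives
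\begin{equation}
z_{i+1}=z_i^2-d_i^2,\qquad d_{i+1}=D_{z_i}d_i=D_{z_i-1}d_i. \label{eq:rec}
\end{equation}
The trace law of a single bit is at distance $10p$ from $1$ in $\cA$. So
$$
\|z_i-1\|\le(1+10p)^{2^i}-1\le20\cdot2^ip\le2^{i-h-5}.
$$
As $\|d_0\|=9p\le1$, the second recursion gives $\|d_i\|\le\varepsilon_i$. In particular, $\|d\|\le\varepsilon$.

The first recursion says that $z_i$ is nearly a square root of $z_{i+1}$. Accordingly, with $\alpha_i=2^{i-h}$, define
$$
\psi_i=\sum_{j\ge0}\binom{\alpha_i}{j}(z-1)^j,\qquad e_i=z_i-\psi_i .
$$
We have $j\bigl|\binom{\alpha_i}{j}\bigr|\le\alpha_i$ for $j\ge1$, and $\|z-1\|\le\frac1{32}$. Hence the series converges, $\|\psi_i-1\|\le\frac1{31}$, $\psi_i^2=\psi_{i+1}$ and $e_h=0$. By \eqref{eq:rec},
$$
e_{i+1}+d_i^2=z_i^2-\psi_i^2=2e_i+(z_i-1)e_i+e_i(\psi_i-1).
$$
The right side has norm at least $\|e_i\|$, so $\|e_i\|\le\|e_{i+1}\|+\varepsilon_i^2$. Since $\varepsilon_{i+1}\le\varepsilon_i/2$, we get $\|e_i\|\le2\varepsilon_i^2$.

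Applying \eqref{eq:leibniz} with $Z=z-1$ shows that $D_{\psi_i}=DQ_i$, where
$$
Q_i\sigma=\sum_{j\ge1}\binom{\alpha_i}{j}\sum_{l=0}^{j-1}(z-1)^l\,\sigma\,(z-1)^{j-1-l}.
$$
The operator $Q_i$ commutes with $D$ and has norm at most $2\alpha_i$. Now \eqref{eq:rec} reads $d_{i+1}=DQ_id_i+D_{e_i}d_i$. Iterating, we find $d=\sum_{i=0}^hD^{h-i}\tau_i$ with
$$
\tau_0=Q_{h-1}\cdots Q_0\,d_0,\qquad\tau_i=Q_{h-1}\cdots Q_i\,(D_{e_{i-1}}d_{i-1})\quad(1\le i\le h).
$$
The stated bounds follow from $\|d_0\|\le1=\varepsilon_0^3$ and $\|D_{e_{i-1}}d_{i-1}\|\le4\varepsilon_{i-1}^3\le4n^3\varepsilon_i^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outside}]
Let $S_i$ be the linear part of the product obtained from $u_i$; that obtained from $v_i$ is $-S_i$. Then $S_0=E$ and $S_{i+1}=S_iZ^{2^i}-Z^{2^i}S_i$. By \eqref{eq:leibniz} and induction, $S_k$ is a sum of $\prod_{i<k}2^i$ terms $Z^A(D_Z^kE)Z^B$ with $A+B+k+1=2^k$. The linear part in question is $2\sum_{j=M}^{3M-1}Z^{j2^k}S_kZ^{(4M-1-j)2^k}$, which has the required form.
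\end{proof}

\section{A Lower Bound for $\RM(m,r)$}\label{sec:high}
The construction can be applied to its own output. Each application raises the degree by at most one and, up to a polynomial factor, squares our bound on the distance between the trace laws.

\begin{theorem}\label{thm:high}
Fix $r\ge2$. If $m\ge r$ and $n^{-4^{-r-2}}\le p<1$, then $\log K_r\ge2^r\kappa^2-O_r(m)$.
\end{theorem}

We may assume that $\kappa^2\ge C_rm$ for a large constant $C_r\ge100$. Then \eqref{eq:range} holds, and the notation and estimates of Section~\ref{sec:hard} are available.

\begin{lemma}\label{lem:square}
Let $u,v$ be $t$-block words with $\nm{\mu_u-\mu_v}_t\le\eta$, and let $k,M$ be positive integers such that
$$
2^{-k^2/2}\le\eta\le1/n,\qquad M\ge4^kt,\qquad t':=2^{k+2}Mt\le N .
$$
Form $u'$ and $v'$ by substituting $u$ for $\0$ and $v$ for $\1$ in $u_k^{4M}$ and $u_k^Mv_k^{2M}u_k^M$. Then $\nm{\mu_{u'}-\mu_{v'}}_{t'}\le n^4\eta^2$.
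\end{lemma}
\begin{proof}
Let $Z=\frac12(\mu_u+\mu_v)$ and $E=\frac12(\mu_u-\mu_v)$, and expand $\mu_{u'}$ and $\mu_{v'}$ as products of $J=2^{k+2}M$ factors $Z\pm E$. Since $\nm Z_t\le(1+2\varepsilon)^t$, the factors $Z$ in any one term contribute at most $(1+2\varepsilon)^N\le2$. The terms free of $E$ cancel. The terms of degree at least two in $E$, from both products, contribute at most $4\bigl((1+\eta)^J-1-J\eta\bigr)\le4n^2\eta^2$.

For the linear terms, we first show that for all $\sigma\in\cA$ and integers $g\ge0$,
\begin{equation}
\nm{Z^M(D_Z\sigma)Z^M}_{g+(2M+1)t}\le2^{2-k}\nm\sigma_g. \label{eq:step}
\end{equation}
The element on the left is $Z^M\sigma Z^{M+1}-Z^{M+1}\sigma Z^M$. For $j\le J$, the power $Z^j$ is an average of trace laws of $jt$-block words, so \eqref{eq:first} gives $\nm{Z^j-z^{jt}}_{jt}\le4n\varepsilon$. Replacing $Z$ by $z^t$ therefore causes an error of at most $24n\varepsilon\nm\sigma_g\le2^{-k}\nm\sigma_g$. After this replacement, \eqref{eq:leibniz} gives $t$ terms, and (N3) with $L=Mt$ bounds each by $2(Mt)^{-1/2}\nm\sigma_g$. Their total is at most $2^{1-k}\nm\sigma_g$, which proves \eqref{eq:step}.

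Each term in Lemma~\ref{lem:outside} has $A,B\ge2^kM\ge kM$, so \eqref{eq:step} applies to it $k$ times. The linear terms thus contribute at most
$$
4M\cdot2^{k(k-1)/2}\cdot2\cdot2^{k(2-k)}\eta\le2n\cdot2^{3k/2}\cdot2^{-k^2/2}\eta\le2n^2\eta^2,
$$
where we used $8^k\le t'\le n$. Adding the two contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Start with $(u,v)=(u_h,v_h)$, $t=1$ and $\eta_0=4\varepsilon$. Apply Lemma~\ref{lem:square} $r$ times, with $k=2^r(h+1)$, $M=4^kt$ and $\eta_{i+1}=n^4\eta_i^2$. Then $\varepsilon^{2^i}\le\eta_i\le2^{O_r(m)}\varepsilon^{2^i}$ for $i\le r$. So $2^{-k^2/2}\le\eta_i\le1/n$, provided $C_r$ is large enough.

Each step replaces $t$ by $2^{3k+2}t^2$, so the logarithm of the final length is
$$
h+(2^r-1)(3k+2)\le6\cdot4^r\kappa\le m .
$$
In the last step, enlarge $M$ to the power of two that makes the length exactly $n$.

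View the words as Boolean functions. One step produces $u'=u+\ell_1\cdot(u+v)$ and $v'=u'+\ell_2\cdot(u+v)$. Here $\ell_1$ is the sum of the $k$ least significant new variables, and $\ell_2$ is the sum of the two most significant ones. Initially $u$ is linear and $u+v=1$. By induction, after $i\ge1$ steps the two words are distinct and have degree at most $i$.

We end with distinct codewords of $\RM(m,r)$. By (N4), \eqref{eq:eps} and $2^r\kappa^2\le m^2$, their trace laws are at Hellinger distance at most $2^{-2^{r-1}\kappa^2+O_r(m)}$. The theorem follows from \eqref{eq:test}.
\end{proof}

\section{Conclusion}
For $p\ge m^3/n$, we have found the trace complexity of $\RM(m,1)$ up to a factor polynomial in $n$. To this accuracy, the average number of runs is as good as the full list of run lengths. It is also as good as the whole trace until $p$ falls below the order of $(m/n)^{\gamma_*}$, after which a linear statistic of the trace bits is optimal. For $p=n^{-\gamma}$ with small fixed $\gamma$, second-order codes are harder than first-order codes by a superpolynomial factor, whatever statistic is used. We have no matching upper bound for $r\ge2$, and we do not know whether $\RM(m,r)$ has polynomial trace complexity when $r\ge2$ and $q$ are both fixed.

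\appendices

\section{Proof of Proposition~\ref{prop:sep}}\label{app:sep}
We work near a root of unity of order $3\cdot2^b$, where no factor in \eqref{eq:F} is unusually small. Let
$$
\omega=\frac{2\pi}{3}\,2^{-b},\qquad\rho=\frac1{4n},\qquad\mathcal B=\{t\in\mathbb C:|t-\omega|\le\rho\}.
$$
We will take $\zeta=(e^{\ii t}-q)/p$ for some $t\in\mathcal B$.

\emph{Step 1: every such $\zeta$ is admissible.} We have $|e^{\ii\omega}-q|^2=p^2+2q(1-\cos\omega)\le p^2+\omega^2$ and $|e^{\ii t}-e^{\ii\omega}|\le\frac1{2n}$. By \eqref{eq:range}, $\omega^2\le5pm/n\le p^2$ and $1/n\le p$. Hence
$$
|e^{\ii t}-q|^2\le p^2+\omega^2+\frac{p+\omega}{n}+\frac1{4n^2}\le p^2+\frac{6pm}{n},
$$
which is the required bound on $|\zeta|^2$.

\emph{Step 2: $F_y(e^{\ii t})$ is large throughout $\mathcal B$.} For $j\ge b$, the number $e^{\ii2^j\omega}$ is a primitive cube root of unity. For $j<b$, the angle $2^j\omega$ is at most $\pi/3$. In both cases $|1\pm e^{\ii2^j\omega}|\ge\min\{1,2^{j-b}\}$. Moving from $\omega$ to $t\in\mathcal B$ changes this factor by at most $2^{j+1}\rho\le\frac12\min\{1,2^{j-b}\}$. So \eqref{eq:prod} and \eqref{eq:F} give
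\begin{equation}
|F_y(e^{\ii t})|\ge2^{-\lambda^2/2-O(m)}\qquad(t\in\mathcal B). \label{eq:Fy}
\end{equation}

\emph{Step 3: the ratio $g(t)=F_x(e^{\ii t})/F_y(e^{\ii t})$ does not stay close to $1$.} Let $\eta=\max_{\mathcal B}|g-1|$. By \eqref{eq:Fy}, it suffices to prove that $\eta\ge\rho^2/180$. We may assume that $\eta\le\frac12$, which excludes $y=\overline x$. Then the set $S$ of indices $j$ at which $x$ and $y$ have different signs $c_j$ is non-empty. With $c_j$ denoting the signs of $x$,
$$
g(t)=\pm\prod_{j\in S}\frac{1+c_je^{\ii2^jt}}{1-c_je^{\ii2^jt}} .
$$
The principal natural logarithm $\ln g$ is analytic on $\mathcal B$ and satisfies $|\ln g|\le2\eta$. The logarithmic derivative of $(1+e^{\ii a})/(1-e^{\ii a})$ is $-1/\sin a$. Therefore
\begin{equation}
-\Bigl(t\frac{d}{dt}\Bigr)^2\ln g(t)=\sum_{j\in S}c_j\,\phi(2^jt),\qquad\phi(a)=a\,\frac{d}{da}\frac{a}{\sin a}=\frac{a(\sin a-a\cos a)}{\sin^2a}. \label{eq:phi}
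\end{equation}
Put $\phi_l=\phi(2^l\cdot2\pi/3)$ for $l\in\mathbb Z$. We claim that these numbers are positive and that
\begin{equation}
\sum_{l'<l}\phi_{l'}\le0.9\,\phi_l\qquad(l\in\mathbb Z). \label{eq:super}
\end{equation}
The even function $a/\sin a=1+a^2/6+\cdots$ has non-negative Taylor coefficients and radius of convergence $\pi$. So $\phi(a)\ge a^2/3$ and $\phi(a/2)\le\phi(a)/4$ on $(0,\pi)$, which proves \eqref{eq:super} for $l\le0$. For $l\ge0$ and $a=2^l\cdot2\pi/3$, we have
$$
\phi_l=\tfrac23\,a\bigl(a+(-1)^l\sqrt3\bigr)>0 .
$$
Numerically, $\phi_{-1}<0.48$, $\phi_0<5.35$ and $\phi_1>6.86$. Hence $\sum_{l'<1}\phi_{l'}<\frac43(0.48)+5.35<0.9\,\phi_1$. For $l\ge1$ we have $a\ge4\pi/3$, so
$$
\frac{\phi_{l+1}}{\phi_l}\ge\frac{2(2a-\sqrt3)}{a+\sqrt3}>2.2>\frac{1.9}{0.9},
$$
and \eqref{eq:super} follows by induction.

By \eqref{eq:super}, the term with the largest $j$ dominates the sum in \eqref{eq:phi} at $t=\omega$. The sum therefore has absolute value at least $0.1\,\phi(\omega)\ge\omega^2/30$. On the other hand, Cauchy's estimates give $|(\ln g)'(\omega)|\le2\eta/\rho$ and $|(\ln g)''(\omega)|\le4\eta/\rho^2$. As $\omega\ge\rho$,
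$$
\frac{\omega^2}{30}\le\frac{2\eta\omega}{\rho}+\frac{4\eta\omega^2}{\rho^2}\le\frac{6\eta\omega^2}{\rho^2}.
$$
Thus $\eta\ge\rho^2/180$, and Proposition~\ref{prop:sep} is proved.

\end{document}
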